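\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\SQ}{\mathsf{SQ}}
\newcommand{\CSQ}{\mathsf{CSQ}}
\newcommand{\DLQ}{\mathsf{DLQ}}
\newcommand{\Leap}{\mathsf{Leap}}
\newcommand{\Cover}{\mathsf{Cover}}

\title{On the Query Complexity of Learning Sparse Functions:\\
A Short Proof by Truncating the Queries}
\author{Claude}
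\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Joshi, Misiakiewicz and Srebro on
recovering the support of a junta over a product distribution. For statistical,
correlation and gradient queries, the cost of recovery is $\Theta(d^{k_*})$, where $k_*$ is
a leap exponent for adaptive algorithms and a cover exponent for non-adaptive ones. We
obtain all the lower bounds from one oracle, which deletes the part of a query of degree
at least $k_*$ and returns the exact mean of the rest. The argument needs a finite
orthogonal decomposition of the query and the inequalities of Cauchy--Schwarz and Markov.
It uses no basis, no partially decoupled distribution and no expansion of a likelihood
ratio, and its constants are explicit.
\end{abstract}

\section{Introduction}

A junta is a target that depends on only $P$ of its $d$ input coordinates, and the main
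cost of learning it lies in finding them. In the statistical query ($\SQ$) model of
\citet{Kea98}, this cost varies a great deal with the target, because coordinates that
have been found may help to expose others. \citet{AAM23} measured this effect by the
\emph{leap}, for correlation queries ($\CSQ$) on the hypercube. \citet{JMS24}, henceforth
JMS, treated arbitrary product distributions, and added general statistical queries and
gradient queries on a loss $\ell$ ($\DLQ_\ell$). To each query type they attach a family
$\cC$ of \emph{detectable} subsets of $[P]$. Their main result, Theorem~5.1, says that for
$q$ queries of tolerance $\tau$, the smallest value of $q/\tau^2$ that permits recovery
has order $d^{\Leap(\cC)}$ with adaptivity and $d^{\Cover(\cC)}$ without it. Our aim is a
simpler proof of this result in its full generality.

The work is in the lower bounds. JMS answer queries according to a distribution in which
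the label has been decoupled from some of the relevant coordinates. To estimate the
error, they expand the query and a likelihood ratio in a tensor basis, change measure a
second time, expand again, and bound the recombined series using a third likelihood
ratio. The non-adaptive case calls for another decoupled distribution.

We leave the distribution alone and modify the query. For an illustration, take $x$
uniform on $\{\pm1\}^d$, with unknown indices $s(1),s(2),s(3)$ and
\[
y=x_{s(1)}+x_{s(1)}x_{s(2)}x_{s(3)},\qquad
\E[y\,g(x)]=\hat g(\{s(1)\})+\hat g(\{s(1),s(2),s(3)\}).
\]
Suppose the oracle first deletes from $g$ all monomials of degree at least $3$. Its
answer $\hat g(\{s(1)\})$ then does not involve $s(2)$ or $s(3)$. For fixed $g$ of norm
one and random $s$, Parseval's identity bounds the mean squared error by $O(d^{-3})$, which
gives the cover exponent $3$. Against an adaptive learner, we give away $s(1)$, count
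degree in the other variables only, and delete degrees at least $2$. The answers are now
independent of what remains hidden, and the mean squared error is $O(d^{-2})$, which gives
the leap exponent $2$.

The general proof is hardly longer than this example, for three reasons.
\begin{itemize}
\item[\textit{(a)}] Every allowed query lies in the closed span of the product functions
that define detectability (Lemma~\ref{lem:decomp}). Its undetectable components therefore
have mean zero by definition. This observation replaces the changes of measure and the
series expansions.
\item[\textit{(b)}] Truncation splits the lower bound into two short statements: low
degrees do not determine the support, and high degrees are negligible on a random
support. The likelihood ratio serves only to say that expectation is a bounded functional.
\item[\textit{(c)}] One argument covers adaptive and non-adaptive algorithms. The two
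cases differ in which coordinates are given away.
\end{itemize}
Table~\ref{tab:compare} compares the two proofs. The main text recalls the model and the
theorem. Appendix~\ref{app:proof} contains the whole proof, upper bounds included, and
relies only on elementary facts about $L^2$ spaces.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
Lower bounds & JMS (Appendix B) & This paper\\
\hline
Likelihood ratios & three, each expanded in a basis & one, only its norm is used\\
\hline
Sums & series over a tensor basis & finite sums over subsets\\
\hline
Non-adaptive case & separate decomposition & same argument\\
\hline
Integrability assumed & one condition per subset of $[P]$ & one of these conditions\\
\hline
Bound on $q/\tau^2$ & $c\,d^{k_*}$ & $(d/P)^{k_*}/(2B^2)$\\
\hline
\end{tabular}
\caption{\label{tab:compare}Ingredients of the two proofs. The constant $B$ is defined in
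Assumption~\ref{ass:L2}.}
\end{table}

Several ingredients come from earlier work. The model, the theorem and the enumeration
algorithms are due to JMS. From their adaptive lower bound we keep the outer steps: reveal
the coordinates reachable by small leaps, place the others at random, and finish with
Markov's inequality and a union bound. See \citet{AAM23} for the earlier $\CSQ$ bound on
the hypercube. Lemma~\ref{lem:decomp} is a version of the decomposition of \citet{Hoe48}
and \citet{ES81}, with the label carried along. Orthogonality arguments for $\SQ$ lower
bounds go back to \citet{Kea98} and \citet{BFJ94}. Expanding the query by degree and
controlling high degrees over a random planted structure is the approach of \citet{FPV15}
to planted satisfiability and of \citet{DKRS23} to non-Gaussian component analysis. More
recently, \citet{JKMS25} and \citet{LM26} used spherical harmonics to prove analogous
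bounds for single-index and multi-index models with rotationally invariant inputs. For
juntas over general product distributions, the proof of JMS is the only earlier one we
know.

\section{Setting}

\paragraph{Juntas and support recovery.}
Let $\cX$ and $\cY$ be Polish spaces and let $P\ge1$. A \emph{junta problem} $\mu$ consists
of a distribution $\mu_x$ on $\cX$ and a conditional distribution $\mu_{y|z}$ of a label
$y\in\cY$ given $z\in\cX^P$. When $z\sim\mu_x^P$, we write $\mu_{y,z}$ for the joint law and
$\mu_y$ for the law of the label. Each injection $s:[P]\to[d]$ defines a distribution
$\cD_s$ on $\cY\times\cX^d$ by
\[
x\sim\mu_x^d,\qquad y\mid x\sim\mu_{y|z}\big(\,\cdot\mid x_{s(1)},\dots,x_{s(P)}\big).
\]
Expectation under $\cD_s$ is denoted $\E_s$. The learner knows $\mu$ and has to output the
\emph{support} $s([P])$. We take $d>P$, since for $d=P$ there is nothing to recover. Unless
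stated otherwise, norms and orthogonality refer to $L^2(\cD_0)$, where
$\cD_0=\mu_y\otimes\mu_x^d$.

\paragraph{Square-integrable likelihood ratio.}
For their lower bounds, JMS impose one integrability condition for each $U\subseteq[P]$
(their Assumption~2.1). We need just the condition for $U=\emptyset$.

\begin{assumption}\label{ass:L2}
The law $\mu_{y,z}$ has a density $L$ with respect to $\mu_y\otimes\mu_x^P$, and
$B:=\|L\|_{L^2(\mu_y\otimes\mu_x^P)}$ is finite.
\end{assumption}

In that case $\cD_s$ has density $L(y,x_{s(1)},\dots,x_{s(P)})$ with respect to $\cD_0$. By
Cauchy--Schwarz,
\begin{equation}\label{eq:bounded}
|\E_s g|\le B\,\|g\|\qquad\text{for all $s$ and all }g\in L^2(\cD_0).
\end{equation}
The assumption enters the proof only through \eqref{eq:bounded}.

\section{Statistical Queries and Product Tests}

A query is a measurable function $\phi:\cY\times\cX^d\to\R$. At tolerance $\tau>0$, an
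answer $a$ is \emph{valid} for $s$ if
\[
|a-\E_s\phi|\le\tau\|\phi\|.
\]
A query of infinite norm may be answered arbitrarily, so we only consider queries in
$L^2(\cD_0)$. An algorithm asks $q$ queries and then outputs a subset of $[d]$. It is
\emph{adaptive} if its queries may depend on earlier answers, and \emph{non-adaptive}
otherwise. It \emph{succeeds} if, for every $s$, it outputs $s([P])$ whenever all answers
are valid for $s$.

Each query type comes with a set $\Psi$ of functions of the label. As in JMS, these are
taken in $L^2(\mu_y)$; any function listed below that is not square integrable is left out.

\paragraph{Statistical queries ($\SQ$).}
All queries are allowed, and $\Psi=L^2(\mu_y)$.

\paragraph{Correlation queries ($\CSQ$).}
Here $\cY\subseteq\R$, queries have the form $y\,g(x)$, and $\Psi=\{y\mapsto y\}$.

\paragraph{Differentiable learning queries ($\DLQ_\ell$).}
Let $\cF$ be an open subset of a normed space $V$, and let $\ell:\cF\times\cY\to\R$ be a
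loss with a fixed choice $\nabla\ell$ of generalized gradient in its first argument. For
models $f:\cX^d\times\R\to\cF$ that are differentiable in the parameter $\omega$ at $0$, the
queries and the set $\Psi$ are
\[
\phi(y,x)=\partial_\omega f(x,0)^{\mathsf T}\,\nabla\ell(f(x,0),y),\qquad
\Psi=\{y\mapsto v^{\mathsf T}\nabla\ell(u,y):u\in\cF,\ v\in V\}.
\]

\begin{definition}[Product tests]
A \emph{product test} on $S\subseteq[d]$ is a function $T(y)\prod_{j\in S}T_j(x_j)$, where
$T\in\Psi$ and each $T_j\in L^2(\mu_x)$ has mean zero.
\end{definition}

By Cauchy--Schwarz, a product test is integrable under every $\cD_s$, even without
Assumption~\ref{ass:L2}. We use only two properties of the query types.
\begin{itemize}
\item[(Q1)] If $\phi$ is an allowed query, then $\phi(\cdot,x)\in\operatorname{span}\Psi$
for almost every $x$.
\item[(Q2)] Every product test is an allowed query.
\end{itemize}
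Property (Q1) can be read off the definitions, since $\phi(\cdot,x)\in L^2(\mu_y)$ for
almost every $x$. Property (Q2) is clear for $\SQ$ and $\CSQ$. For $\DLQ_\ell$, the model
$f(x,\omega)=u+\delta\sin(\omega g(x)/\delta)\,v$ takes values in $\cF$ for small
$\delta>0$ and produces the query $g(x)\,v^{\mathsf T}\nabla\ell(u,y)$.

\section{Leap and Cover Complexities}

The following notions are those of JMS. They depend on the query type through $\Psi$.

\begin{definition}[Detectable sets]
A set $U\subseteq[P]$ is \emph{detectable} if some product test
$T(y)\prod_{i\in U}T_i(z_i)$ has nonzero mean under $\mu_{y,z}$. We write $\cC$ for the
family of detectable sets, and $s(\cC)=\{s(U):U\in\cC\}$.
\end{definition}

\begin{definition}[Leap and cover]
If the sets of $\cC$ cover $[P]$, let
\[
\Leap(\cC)=\min_{\substack{U_1,\dots,U_r\in\cC\\U_1\cup\dots\cup U_r=[P]}}\
\max_{m\le r}\big|U_m\setminus(U_1\cup\dots\cup U_{m-1})\big|,
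\qquad
\Cover(\cC)=\max_{i\in[P]}\ \min_{U\in\cC:\,i\in U}|U|.
\]
These are integers between $1$ and $P$. If $\cC$ does not cover $[P]$, both are set to
$\infty$.
\end{definition}

\section{Main Result: The Query Complexity of Support Recovery}

\begin{theorem}[JMS, Theorem 5.1, with explicit constants]\label{thm:main}
Fix a junta problem $\mu$ and a loss $\ell$. There are constants $C>c>0$ such that the
following holds for all $d>P$ and each of the query types $\SQ$, $\CSQ$ and $\DLQ_\ell$,
with
\[
k_*=\Leap(\cC)\ \text{ for adaptive algorithms},\qquad
k_*=\Cover(\cC)\ \text{ for non-adaptive algorithms}.
\]
\begin{description}
\item[(a) Lower bound.] Under Assumption~\ref{ass:L2}, every successful algorithm satisfies
\begin{equation}\label{eq:lower}
\frac{q}{\tau^2}\ \ge\ \frac{1}{2B^2}\Big(\frac dP\Big)^{k_*}.
\end{equation}
In particular, no algorithm with $q/\tau^2\le c\,d^{k_*}$ succeeds, and none at all
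succeeds if $k_*=\infty$.
\item[(b) Upper bound.] If $k_*<\infty$, some algorithm succeeds with tolerance $\tau=c$
and $q=C\,d^{k_*}$ queries. One can take $C=P(P+2)^P$.
\end{description}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. It also yields two variants that JMS mention
without a full proof.

\begin{remark}[Correlation queries]
For $\CSQ$, the bound \eqref{eq:lower} holds with $B=1$ and without
Assumption~\ref{ass:L2}. In this case every function to which the proof applies
\eqref{eq:bounded} has the form $y\,g(x)$, and Cauchy--Schwarz under $\cD_s$ gives
$|\E_s[y\,g(x)]|\le\|y\|\,\|g\|=\|y\,g\|$.
\end{remark}

\begin{remark}[Relative exponents]
Suppose that $R=\bigcup_{U\in\cC}U$ is a nonempty proper subset of $[P]$. The theorem then
holds for the task of recovering $s(R)$, with $R$ in place of $[P]$ in the definitions of
the exponents. In Appendix~\ref{app:lower} the set $K$ becomes a proper subset of $R$, so
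$s(R)$ is still uniform over at least two sets given $s|_K$. The algorithms of
Appendix~\ref{app:upper} are unchanged, as they collect only members of $s(\cC)$.
\end{remark}

\section{Conclusion and Outlook}

When $q/\tau^2$ is much smaller than $d^k$, an oracle can ignore the components of a query
that involve $k$ or more unrevealed coordinates. The leap and the cover are the largest
values of $k$ for which this hides part of the support from an adaptive and a non-adaptive
learner, respectively.

\paragraph{Other query classes.}
The loss plays no role beyond (Q1) and (Q2). Theorem~\ref{thm:main} therefore holds for
any class of queries that has these two properties for some $\Psi\subseteq L^2(\mu_y)$. One
example is a learner who may choose among several losses at each query, for whom $\Psi$ is
the union of the corresponding sets.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

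\subsection{Preliminaries}

Fix a query type. Both bounds start from a restatement of detectability.

\begin{lemma}\label{lem:test}
If $g$ is a product test on $S$ and $S\notin s(\cC)$, then $\E_s g=0$.
\end{lemma}

\begin{proof}
If some $j\in S$ lies outside $s([P])$, then the mean-zero factor $T_j(x_j)$ is independent
of the other factors under $\cD_s$. Otherwise $S=s(U)$ for a set $U$ that is not
detectable, and the mean is zero by definition.
\end{proof}

\begin{lemma}\label{lem:decomp}
Under Assumption~\ref{ass:L2}, every allowed query is an orthogonal sum
$\phi=\sum_{S\subseteq[d]}\phi_S$, where $\phi_S$ is a function of $y$ and
$x_S=(x_j)_{j\in S}$, and $\E_s\phi_S=0$ whenever $S\notin s(\cC)$.
\end{lemma}

\begin{proof}
Let $W_S$ be the closed span of the product tests on $S$, and let $\phi_S$ be the
orthogonal projection of $\phi$ onto $W_S$. Elements of $W_S$ are functions of $(y,x_S)$,
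and Lemma~\ref{lem:test} extends to them because $\E_s$ is continuous by
\eqref{eq:bounded}. For $S\ne S'$, integrating over a coordinate that lies in just one of
the two sets shows that $W_S\perp W_{S'}$. Hence the remainder $\rho=\phi-\sum_S\phi_S$ is
orthogonal to all product tests.

To see that $\rho=0$, consider $h=T(y)\prod_{j\in[d]}h_j(x_j)$ with square-integrable
factors. If $T\in\Psi$, split each $h_j$ into its mean and a mean-zero part. This writes
$h$ as a linear combination of product tests, so $h\perp\rho$. If $T\in\Psi^\perp$,
integrate over $y$ first. This shows that $h$ is orthogonal to all product tests and, by
(Q1), to $\phi$, so again $h\perp\rho$. Since $\Psi$ and $\Psi^\perp$ together span a dense
subspace of $L^2(\mu_y)$, we get $h\perp\rho$ for every $T$. Thus $\rho$ integrates to zero
over every measurable rectangle, and $\rho=0$.
\end{proof}

\subsection{Theorem~\ref{thm:main}(a): lower bounds for adaptive and non-adaptive queries}
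\label{app:lower}

Fix a successful algorithm and an integer $k$ with $1\le k\le k_*$.

\paragraph{The sets $F$ and $K$:}
We choose $F\subseteq K\subsetneq[P]$ such that
\begin{equation}\label{eq:FK}
U\in\cC\ \text{ and }\ |U\setminus F|<k\quad\Longrightarrow\quad U\subseteq K.
\end{equation}
The coordinates in $F$ will be given away, and those outside $K$ will stay hidden.
\begin{itemize}
\item \emph{Non-adaptive case.} Let $F=\emptyset$, and let $K$ be the union of the
detectable sets of size less than $k$. Then $K\ne[P]$ because $\Cover(\cC)\ge k$.
\item \emph{Adaptive case.} Starting from $\emptyset$, keep adjoining detectable sets that
bring between $1$ and $k-1$ new elements, until there is none. Let $F=K$ be the resulting
union. Then $K\ne[P]$ because $\Leap(\cC)\ge k$.
\end{itemize}

\paragraph{The truncating oracle:}
Draw $s$ uniformly among the injections with $s(i)=i$ for all $i\in F$. Run the algorithm,
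answering each query $\phi$ with
\[
a_s(\phi)=\sum_{S:\ |S\setminus F|<k}\E_s\phi_S.
\]

\paragraph{Low degrees do not determine the support:}
Since $|s(U)\setminus F|=|U\setminus F|$, Lemma~\ref{lem:decomp} gives
\[
a_s(\phi)=\sum_{U\in\cC:\ |U\setminus F|<k}\E_s\phi_{s(U)}.
\]
The term indexed by $U$ depends on $s$ only through $s|_U$, which determines both the set
$s(U)$ and the law of $(y,x_{s(U)})$. By \eqref{eq:FK}, the entire run is therefore a
function of $s|_K$. This has two consequences.
\begin{itemize}
\item[(i)] The output is wrong with probability at least $1/2$. Indeed, given $s|_K$, the
support is uniform over $\binom{d-|K|}{P-|K|}\ge2$ sets.
\item[(ii)] The $q$ queries do not depend on $s$. In the non-adaptive case they are fixed
in advance, and in the adaptive case $s|_K=s|_F$ is not random.
\end{itemize}

\paragraph{High degrees are negligible:}
Fix a query $\phi$. Components with $S\not\subseteq s([P])$ have mean zero, so
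\eqref{eq:bounded} and orthogonality give
\[
\big(\E_s\phi-a_s(\phi)\big)^2
=\bigg(\E_s\sum_{\substack{S\subseteq s([P])\\|S\setminus F|\ge k}}\phi_S\bigg)^2
\le B^2\sum_{\substack{S\subseteq s([P])\\|S\setminus F|\ge k}}\|\phi_S\|^2.
\]
The set $s([P])\setminus F$ is a uniform subset of $[d]\setminus F$ of size $P-|F|$. It
contains $k$ given elements with probability
$\prod_{j=0}^{k-1}\frac{P-|F|-j}{d-|F|-j}\le(P/d)^k$, or with probability zero if
$k>P-|F|$. Each $S$ thus appears in the last sum with probability at most $(P/d)^k$, and
the squared error averages at most $B^2(P/d)^k\|\phi\|^2$ over $s$. By Markov's inequality,
the answer $a_s(\phi)$ is invalid with probability at most $B^2(P/d)^k/\tau^2$. (If
$\|\phi\|=0$, it is exact.)

\paragraph{Conclusion:}
A successful algorithm errs only if it receives an invalid answer. By (i), (ii) and a union
bound,
\[
\frac12\le\frac{q\,B^2}{\tau^2}\Big(\frac Pd\Big)^k.
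\]
If $k_*=\infty$, this holds for all $k$, which is impossible since $d>P$. Otherwise $k=k_*$
gives \eqref{eq:lower}. As $k_*\le P$, part (a) follows for any $c<1/(2B^2P^P)$. \qed

\subsection{Theorem~\ref{thm:main}(b): upper bounds for adaptive and non-adaptive queries}
\label{app:upper}

\paragraph{The queries:}
For each $U\in\cC$, fix a product test $g_U=T^U(y)\prod_{i\in U}T^U_i(z_i)$ with nonzero
mean. None of its factors has norm zero, so
\[
\beta=\min_{U\in\cC}\frac{|\E_{\mu_{y,z}}g_U|}{\|g_U\|_{L^2(\mu_y\otimes\mu_x^P)}}
\]
is a positive number independent of $d$. For an injection $t:U\to[d]$, let
$g_{U,t}=T^U(y)\prod_{i\in U}T^U_i(x_{t(i)})$. This is an allowed query by (Q2), with the
same norm as $g_U$. Take any $\tau<\beta/2$, and \emph{accept} the pair $(U,t)$ if the
answer to $g_{U,t}$ exceeds $\tau\|g_{U,t}\|$ in absolute value. With valid answers, an
accepted pair has $\E_s g_{U,t}\ne0$, so $t(U)\in s(\cC)$ by Lemma~\ref{lem:test}. The pair
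$(U,s|_U)$ is accepted whenever it is asked, because $\beta-\tau>\tau$.

\paragraph{The algorithms:}
Maintain a set $J$, initially empty. A \emph{sweep} asks all $g_{U,t}$ with
$|t(U)\setminus J|\le k_*$, and then adds $t(U)$ to $J$ for each accepted pair. Thus $J$
stays inside $s([P])$, and a sweep adds every $s(U)$ with $U\in\cC$ and
$|s(U)\setminus J|\le k_*$. A sweep uses at most $(P+2)^Pd^{k_*}$ queries. Indeed, each
$i\in[P]$ is absent from $U$, or is sent to one of the at most $P$ elements of $J$, or is
sent outside $J$, and at most $k_*$ values outside $J$ remain to be chosen.

If $k_*=\Cover(\cC)$, the first sweep is non-adaptive and already gives $J=s([P])$. If
$k_*=\Leap(\cC)$, take an optimal sequence $U_1,\dots,U_r$, with $r\le P$ after dropping
sets that add nothing. By induction, $J\supseteq s(U_1\cup\dots\cup U_m)$ after $m$ sweeps,
so $P$ sweeps give $J=s([P])$.

This proves (b) with $C=P(P+2)^P$ and any $c<\beta/2$. A small enough $c$ meets the
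requirements of (a) and (b) for all three query types at once. \qed

\end{document}
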